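\documentclass[11pt, reqno]{amsart}

\usepackage{amsmath, amssymb, amsthm, mathrsfs}
\usepackage[round]{natbib}
\usepackage{enumitem}
\usepackage[margin=1.2in]{geometry}
\usepackage[colorlinks=true, citecolor=blue, linkcolor=blue]{hyperref}
\setlist[enumerate,1]{label=(\alph*), itemsep=2pt, topsep=3pt}

\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\XX}{\mathsf X}
\newcommand{\Act}{\mathsf A}
\newcommand{\GG}{\mathbb G}
\newcommand{\RR}{\mathbb R}
\newcommand{\EE}{\mathbb E}
\newcommand{\vV}{\mathscr V}
\newcommand{\cC}{\mathscr C}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]

\begin{document}

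\title[Order-convex dynamic programs]{Polynomial-Time Approximation of
Finite-State Order-Convex Dynamic Programs with a Strict Upper Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Ren and Stachurski established the basic results of dynamic programming for
monotone aggregators that are convex in the continuation value and have a strict
upper solution. Their method of computation, value function iteration, can take
order $\epsilon^{-1}\log(1/\delta)$ steps to reach accuracy $\delta$, where
$\epsilon$ is the relative margin of the upper solution. This paper keeps the
strict upper solution but requires convexity only between ordered pairs of
continuation values. For programs with $n$ states it gives a deterministic
algorithm that runs in time polynomial in $n$, $\log(1/\epsilon)$ and
$\log(1/\delta)$, given a subroutine that evaluates the Bellman operator. The
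class includes aggregators that no state-by-state change of scale makes convex.
Convexity in a cone of width $\theta>0$ around the direction of the upper
solution is enough, at a cost polynomial in $1/\theta$. A cost polynomial in
$\log(1/\theta)$ would give a polynomial-time algorithm for discounted simple
stochastic games.
\end{abstract}

\maketitle

\section{Introduction}

The agents in quantitative economic models often have nonlinear recursive
preferences, and they are often very patient. Nonlinearity raises the question of
whether the Bellman equation identifies optimal behavior. Patience raises the
question of how long the equation takes to solve.

\citet{rs} answer the first question for monotone programs under two conditions.
The aggregator must be convex in the continuation value, and there must be an
upper solution with some margin $\epsilon>0$. Given standard continuity and
compactness, they show that the value function is the only solution of the
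Bellman equation, that value function iteration converges to it, that a policy is
optimal exactly when it is greedy, and that an optimal policy exists. The margin
plays the role of one minus the discount factor. Value function iteration can
therefore need order $\epsilon^{-1}\log(1/\delta)$ steps to reach accuracy
$\delta$, which is exponential in the number of digits of $\epsilon$.

This paper weakens the convexity hypothesis of that theorem and, for finite state
spaces, strengthens its computational conclusion. Call an aggregator
\emph{order-convex} if it is convex on every segment whose endpoints are ordered
pointwise. This is the convexity used in the fixed point theorem of \citet{du},
on which Ren and Stachurski rely. The main result, theorem~\ref{t:main}, concerns
monotone order-convex programs with $n$ states and margin $\epsilon$. It computes
the value function to accuracy $\delta$ in time polynomial in $n$,
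$\log(1/\epsilon)$ and $\log(1/\delta)$, given a subroutine that evaluates the
Bellman operator. The algorithm is deterministic and assumes no
differentiability. It also works if convexity holds only in a cone of width
$\theta>0$ around the direction of the upper solution, in which case the time is
polynomial in $1/\theta$ as well.

For a fully convex aggregator, polynomial time follows from known methods. The
upper solutions form a convex set, the value function is its least element, and
the ellipsoid method applies \citep{gls}. Under order convexity this argument
fails. The set of upper solutions need not be convex, and a tangent plane taken
at a trial point can cut off the value function. Nor is there a general method of
optimization to fall back on, since minimizing an order-convex function over a
polytope is NP-hard \citep[see][]{feige, ccpv}.

Two observations get around this. First, a tangent plane is valid on a whole box
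if it is taken at a point that dominates the box. The algorithm therefore moves
each trial point a short way toward the upper solution before it linearizes. The
result is either a cut that removes the trial point or a certified bound on the
value function. Second, the box need not contain the value function. If the cuts
exhaust the box, a linear program identifies a state at which the current bound
can be improved.

There are two further results, again for finite state spaces. Without any strict
upper solution, an order-convex program can still be solved to Bellman residual
$\delta$ in time polynomial in $n$ and $\log(1/\delta)$. In the other direction,
the dependence on $1/\theta$ cannot be made polylogarithmic unless discounted
simple stochastic games can be solved in polynomial time.

The recent literature on recursive preferences has mainly widened the conditions
for optimality. See \citet{mm}, \citet{blv}, \citet{ps} and \citet{psyang} for
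arguments based on order and stability, \citet{psyeh} for a spectral radius
condition, and \citet{jn} for subhomogeneity. The rates of value function
iteration in this line of work deteriorate as discounting vanishes. Policy
iteration is not a remedy, since it can take exponentially many steps even in
additive models \citep{fearnley, hdj}.

The closest polynomial-time result that I know of is due to \citet{esy}. They
approximate the least solution of Bellman equations built from explicitly given
polynomials whose coefficients are nonnegative and sum to at most one. Such
polynomials are order-convex. Their theorem needs no margin and also covers
minimization, so it is not contained in mine. On the other hand, it depends on
the polynomial form, whereas theorem~\ref{t:main} treats the Bellman operator as
a black box. Monotone order-concave equations also appear in \citet{gs}, whose
use of convex optimization requires full concavity.

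Also related is work on general contractions. After a logarithmic change of
variable, the operators considered here are contractions in the supremum norm.
\citet{cly} find approximate fixed points of such maps with polynomially many
evaluations, indeed fewer than are used below. However, their rule for choosing
where to evaluate is not known to run in polynomial time. The bound of
\citet{batziou} for monotone contractions is exponential in $n$. What is new
here, to my knowledge, is a polynomial bound on total running time under order
convexity.

Several tools are borrowed. Running the ellipsoid method with an inexact
separation rule and then solving a linear program over the recorded cuts is a
standard device \citep[e.g.,][]{cv}, and so is working through a decreasing
sequence of scales \citep{ek}. The computation of gradients from function values
is a deterministic relative of the method of \citet{lsv}, with nested scales in
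the spirit of \citet{nesterov}.

Section~\ref{s:gr} states the main results and section~\ref{s:app} gives
applications. Section~\ref{s:weak} asks how far the assumptions can be relaxed.
Proofs are in the appendix.

\section{General Results}\label{s:gr}

The framework is that of \citet{rs}. The state space $\XX$ and the action space
$\Act$ are separable metric spaces. The actions available at $x$ form the set
$\Gamma(x)$, and $\GG$ is the graph of $\Gamma$. Functions are ordered pointwise
and $\|\cdot\|$ is the supremum norm. Fix bounded continuous functions $w_1,w_2$
with $w_1(x)<w_2(x)$ for all $x$. Write $\vV$ for the Borel functions between
$w_1$ and $w_2$, and $\cC$ for the continuous ones. An \emph{aggregator} is a map
$H\colon\GG\times\vV\to\RR$. The following is maintained throughout.

\begin{assumption}\label{a:basic}
The primitives satisfy four conditions.
\begin{enumerate}
\item $\Gamma$ is continuous, with nonempty compact values.
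\item $H(\cdot,\cdot,v)$ is Borel for $v\in\vV$ and continuous for $v\in\cC$.
\item $H(x,a,v)\leq H(x,a,v')$ whenever $v\leq v'$.
\item $w_1(x)\leq H(x,a,w_1)$ and $H(x,a,w_2)\leq w_2(x)$ on $\GG$.
\end{enumerate}
\end{assumption}

Ren and Stachurski call $H$ \emph{value-convex} if each $H(x,a,\cdot)$ is convex
on $\vV$. It is \emph{order-convex} if each $H(x,a,\cdot)$ is convex on the
segment from $v$ to $v'$ whenever $v\leq v'$. For $\theta\in[0,1]$, I call $H$
\emph{$\theta$-convex} if this is required only of pairs $v,v'\in\vV$ such that
\begin{equation}\label{eq:cone}
    t\,(w_2-v')\;\leq\; v'-v\;\leq\;(1+\theta)\,t\,(w_2-v')
    \quad\text{for some } t\geq0 .
\end{equation}
When $\theta=0$ these segments point exactly at $w_2$, and when $\theta$ is small
they point almost at $w_2$. For every $\theta$,
\begin{equation*}
    \text{value-convex}\implies\text{order-convex}\implies\theta\text{-convex}.
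\end{equation*}
Sections~\ref{ss:ez} and~\ref{ss:narrow} show that the implications are strict
for small $\theta$.

Let $\Sigma$ be the set of Borel selections from $\Gamma$. A \emph{$\sigma$-value
function} is a $v_\sigma\in\vV$ such that $v_\sigma(x)=H(x,\sigma(x),v_\sigma)$
for all $x$.

\subsection{Maximization}

The Bellman operator is $Tv(x)=\max_{a\in\Gamma(x)}H(x,a,v)$, which maps $\cC$ to
itself by Berge's theorem. A policy is \emph{$v$-greedy} if it attains this
maximum at every state. When each $v_\sigma$ is unique, the value function is
$v^*=\sup_\sigma v_\sigma$, and $\sigma$ is \emph{optimal} if $v_\sigma=v^*$.

\begin{assumption}[$\theta$-Convex Program]\label{a:cvx}
For some $\theta\in[0,1]$ and $\epsilon\in(0,1)$,
\begin{enumerate}
\item $H$ is $\theta$-convex, and
\item $H(x,a,w_2)\leq w_2(x)-\epsilon\,(w_2(x)-w_1(x))$ on $\GG$.
\end{enumerate}
\end{assumption}

The hypotheses of Ren and Stachurski imply assumption~\ref{a:cvx} with
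$\theta=1$. Their four conclusions survive for every $\theta$, including zero.

\begin{proposition}\label{p:opt}
Under assumption~\ref{a:cvx}, each policy has exactly one $\sigma$-value
function, and
\begin{enumerate}
\item $v^*$ is the only fixed point of $T$ in $\cC$;
\item $|T^kv-v^*|\leq(1-\epsilon)^k(w_2-w_1)$ for all $v\in\cC$ and $k\geq0$;
\item a policy is optimal if and only if it is $v^*$-greedy;
\item an optimal policy exists.
\end{enumerate}
\end{proposition}

I claim no novelty for proposition~\ref{p:opt}, whose proof is essentially the
argument of Du followed by that of Ren and Stachurski. The rate in (b) is
attained by the one-state program $Tv=(1-\epsilon)v$ on $[0,1]$, so a better rate
needs a different method.

Suppose now that $\XX=\{1,\dots,n\}$. An affine change of units at each state
preserves all the assumptions, so take $w_1=0$ and $w_2=1$. Then $\vV=[0,1]^n$.
An \emph{evaluation of $T$} is a call to a subroutine that takes a rational
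$v\in\vV$ and an integer $k$ and returns $Tv$ to within $2^{-k}$. Running time
counts bit operations outside this subroutine. The inputs $\theta$, $\epsilon$
and $\delta$ are taken from $\{1/2,1/4,\dots\}$. This loses nothing, because each
of them can be rounded down.

\begin{theorem}\label{t:main}
Let $\XX$ have $n$ states, let $w_1=0$ and $w_2=1$, and let
assumption~\ref{a:cvx} hold with $\theta>0$. Put
$\Lambda=\log(2n/(\theta\epsilon\delta))$. There is a deterministic algorithm
that takes $n,\theta,\epsilon,\delta$ as input, accesses the program only through
evaluations of $T$, and returns a $v\in\vV$ such that
\begin{enumerate}
\item $v\leq v^*\leq v+\delta$ and $\|Tv-v\|\leq\delta$, and
\item every $v$-greedy policy $\sigma$ satisfies $v_\sigma\geq v^*-\delta$.
\end{enumerate}
It makes $O(\theta^{-1}n^4\Lambda^3)$ evaluations. Their precision in bits and
the running time are polynomial in $n$, $1/\theta$ and $\Lambda$. In particular,
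if $H$ is order-convex, all three are polynomial in $n$, $\log(1/\epsilon)$ and
$\log(1/\delta)$.
\end{theorem}

The algorithm maintains an upper bound $u$ on the shortfall $1-v^*$ and a scale
$h$. It works in phases, each of which examines the box between
$(1-\theta h/16)u$ and $u$. A phase either proves that $u$ has relative error at
most $2h$, after which $h$ is halved, or finds a coordinate of $u$ that can be
lowered to the floor of the box. I have not tried to optimize the exponents, and
the theorem says nothing about speed in practice.

\subsection{Minimization}\label{ss:min}

As in \citet{rs}, minimizing with $H$ is equivalent to maximizing with
$(x,a,v)\mapsto-H(x,a,-v)$ between the bounds $-w_2$ and $-w_1$. Hence
proposition~\ref{p:opt} and theorem~\ref{t:main} carry over to minimization
problems in which $-H$ is order-convex and
$H(x,a,w_1)\geq w_1(x)+\epsilon\,(w_2(x)-w_1(x))$ on $\GG$.

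\section{Applications}\label{s:app}

Finite-state versions of the Epstein--Zin, risk-sensitive and smooth ambiguity
models in \citet{rs} are covered by theorem~\ref{t:main} or by
section~\ref{ss:min}. Those models can also be handled by convex programming. The
examples below go beyond value convexity.

\subsection{Epstein--Zin Preferences with Complementary Projects}\label{ss:ez}

On an increasing segment, a nonnegative monotone order-convex functional is a
nonnegative, nondecreasing and convex function of one variable. Such functions
are closed under sums, products, maxima, and composition with nonnegative
nondecreasing convex maps. The functionals therefore have the same closure
properties. Value convexity, in contrast, is not preserved by products.

Let $\XX$ and $\Act$ be finite. A project of type $x$, managed with action $a$,
gives rise to a random list of subprojects $Y_1,\dots,Y_N$, drawn from a finite
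set of lists. Their values, net of costs $c\geq0$, enter multiplicatively, as in
the O-ring technology of \citet{kremer}. With $\alpha\in(0,1]$, $\beta\in(0,1)$
and $0\leq r\leq1/2$, set
\begin{equation}\label{eq:ez}
    H(x,a,v)=\left\{(1-\beta)\,r(x,a)+\beta\left[\EE_{x,a}
    \prod_{k=1}^N\bigl(v(Y_k)-c(Y_k)\bigr)^+\right]^{1/\alpha}\right\}^{\alpha}.
\end{equation}
When $N=1$ and $c=0$, this is the transformed Epstein--Zin aggregator that Ren
and Stachurski use for risk aversion below one. When $\alpha=1$ and $c=0$, it is
a polynomial of the kind studied by \citet{esy}.

For $b\geq0$ the map $t\mapsto(b+\beta t^{1/\alpha})^\alpha$ is nondecreasing and
convex, so $H$ is monotone and order-convex on $[0,1]^n$. In addition,
\begin{equation*}
    0\leq H(x,a,v)\leq\bigl(1-\tfrac12(1-\beta)\bigr)^\alpha
    \leq1-\tfrac12\alpha(1-\beta).
\end{equation*}
For fixed rational $\alpha$ and explicitly listed rational data, $T$ can be
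evaluated in polynomial time. Theorem~\ref{t:main} then gives $v^*$ to accuracy
$\delta$ in time polynomial in $\log(1/\delta)$ and the length of the data, with
$\beta$ written in binary.

The applications in \citet{rs} obtain convexity or concavity by changing the
scale of utility. That route is closed here. Suppose that $(x,a)$ leads with
certainty to two distinct projects $y$ and $y'$, whose costs lie in $(0,1)$. The
minimizers of $H(x,a,\cdot)$ are then
\begin{equation*}
    \{v: v(y)\leq c(y)\}\cup\{v: v(y')\leq c(y')\}.
\end{equation*}
This set is L-shaped, and it stays L-shaped under any continuous strictly
monotone change of scale at each state. It is therefore never the set of
minimizers of a convex function or the set of maximizers of a concave one.

\subsection{Continuous Shocks}

The theorem also reaches infinite state spaces if continuation values matter only
through finitely many expectations. This is the case when a finite endogenous
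state is combined with independent continuous shocks. Let $w_1=0$ and $w_2=1$,
let $\mu_1,\dots,\mu_n$ be probability measures on $\XX$, and write
$\mu(v)=(\int v\,\mathrm d\mu_j)_{j\leq n}$. Suppose that
$H(x,a,v)=J(x,a,\mu(v))$, where $J\colon\GG\times[0,1]^n\to[0,1-\epsilon]$ is
continuous in $(x,a)$, and monotone and order-convex in its last argument. Then
\begin{equation*}
    Rq:=\mu\Bigl(\max_{a\in\Gamma(\cdot)}J(\cdot,a,q)\Bigr)
\end{equation*}
defines a monotone order-convex map from $[0,1]^n$ to $[0,1-\epsilon]^n$ with
fixed point $\mu(v^*)$. Theorem~\ref{t:main} approximates this vector from
evaluations of $R$.

\section{Weaker Assumptions}\label{s:weak}

In this section $\XX$ has $n$ states, $w_1=0$ and $w_2=1$. Algorithms are
deterministic and have access to evaluations of $T$.

\subsection{The Strict Upper Solution}

Without part (b) of assumption~\ref{a:cvx}, the Bellman equation can have many
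solutions. A small residual can still be achieved. Moreover, to approximate the
least solution it is enough that a strict upper solution exists, even if it is
not known.

\begin{proposition}\label{p:nostrict}
Let assumption~\ref{a:basic} hold.
\begin{enumerate}
\item If $H$ is $\theta$-convex with $\theta>0$, then a $v\in\vV$ with
$\|Tv-v\|\leq\delta$ can be found in time polynomial in $n$, $1/\theta$ and
$\log(1/\delta)$.
\item If $H$ is order-convex and $Tw\leq w-\epsilon$ for some $w\in\vV$, then the
least fixed point of $T$ can be found to accuracy $\delta$ in time polynomial in
$n$, $\log(1/\epsilon)$ and $\log(1/\delta)$. The algorithm is given $\epsilon$
but not $w$.
\end{enumerate}
\end{proposition}

\subsection{Narrow Cones}\label{ss:narrow}

Proposition~\ref{p:opt} allows $\theta=0$, while theorem~\ref{t:main} does not.
To see what stands in the way, consider a \emph{discounted simple stochastic
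game}. This is a system of equations
\begin{equation}\label{eq:ssg}
    s_i=(1-\beta)c_i+\beta\,\mathrm{op}_i(s_{j(i)},s_{k(i)}),
    \qquad i=1,\dots,n,
\end{equation}
in which $\beta\in(0,1)$ and $c_i\in[1/2,1]$ are rationals written in binary, and
each $\mathrm{op}_i$ is a maximum, a minimum or an average. The games of
\citet{condon} reduce to this form, with $1-\beta$ exponentially small. I know of
no polynomial-time algorithm for them.

\begin{proposition}\label{p:hard}
Suppose that the bounds in theorem~\ref{t:main} could be made polynomial in $n$
and $\Lambda$ alone. Then the solution of \eqref{eq:ssg} could be computed to
accuracy $\delta$ in time polynomial in $\log(1/\delta)$ and the length of the
data.
\end{proposition}

The proof approximates \eqref{eq:ssg} by programs that are $\theta$-convex for a
small $\theta>0$ and are in general not order-convex.

\section{Appendix}

It is convenient to replace $v$ by its \emph{shortfall} $s=(w_2-v)/(w_2-w_1)$,
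which takes values in $[0,1]$. Let $F$ and $F_\sigma$ be the operators that $T$
and $v\mapsto H(\cdot,\sigma(\cdot),v)$ induce on shortfalls. Under
assumption~\ref{a:cvx} they are monotone, with values in $[\epsilon,1]$. Also
$Fs\leq F_\sigma s$, with equality exactly when $\sigma$ is greedy. Call a pair
of shortfalls $(z,y)$ \emph{admissible} if
\begin{equation*}
    tz\leq y-z\leq(1+\theta)tz\quad\text{for some }t\geq0 .
\end{equation*}
By \eqref{eq:cone}, each $F_\sigma$ is concave, state by state, on the segment
joining an admissible pair. So is $F$, as a minimum of concave functions.

\subsection{Proof of Proposition~\ref{p:opt}}

\begin{lemma}\label{l:ray}
Let $G$ be $F$ or $F_\sigma$. For $y$ in the domain of $G$ and $t\in[0,1]$,
\begin{equation}\label{eq:ray}
    G(ty)\geq t\,Gy+(1-t)\epsilon .
\end{equation}
\end{lemma}

\begin{proof}
The case $t=0$ is clear. If $0<t_0<t$, then $(t_0y,y)$ is admissible and
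$G(t_0y)\geq\epsilon$. Hence
$G(ty)\geq\frac{t-t_0}{1-t_0}Gy+\frac{1-t}{1-t_0}\epsilon$. Let $t_0\downarrow0$.
\end{proof}

\begin{proof}[Proof of proposition~\ref{p:opt}]
Let $G$ be as in the lemma and put $t_k=1-(1-\epsilon)^k$. The inequality
$G^k0\geq t_kG^k1$ holds at $k=0$. If it holds at $k$, then \eqref{eq:ray} and
$G^{k+1}1\leq1$ give
\begin{equation*}
    G^{k+1}0\geq t_kG^{k+1}1+(1-t_k)\epsilon\geq t_{k+1}G^{k+1}1 .
\end{equation*}
So the nested order intervals $[G^k0,G^k1]$ have width at most $(1-\epsilon)^k$.
Their endpoints converge uniformly to a function $s$, which is Borel, and
continuous if $G=F$. Since $Gs$ lies in all the intervals, $Gs=s$. Every orbit is
in the $k$th interval after $k$ steps. This gives uniqueness of the fixed point
and the rate in (b).

Write $s^*$ and $s_\sigma$ for the fixed points of $F$ and $F_\sigma$. Iterating
on $F_\sigma s^*\geq s^*$ gives $s_\sigma\geq s^*$. Equality holds if and only if
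$F_\sigma s^*=s^*$, that is, if and only if $\sigma$ is greedy at $s^*$. Such a
policy exists by the measurable maximum theorem \citep[theorem~18.19]{ab}. Hence
$s^*$ is the shortfall of $v^*$, and (a)--(d) follow.
\end{proof}

\subsection{Proof of Theorem~\ref{t:main}}

Now $F=(F_1,\dots,F_n)$ maps $[0,1]^n$ to $[\epsilon,1]^n$, and
$s^*\geq\epsilon$. Since iterates of $F$ converge to $s^*$,
\begin{equation}\label{eq:sub}
    z\leq Fz\implies z\leq s^* .
\end{equation}
If $y,z\in[\epsilon/2,1]^n$, then $z\geq ty$ for $t=(1-2\|y-z\|/\epsilon)^+$. By
\eqref{eq:ray} and symmetry,
\begin{equation}\label{eq:lip}
    \|Fy-Fz\|\leq(2/\epsilon)\,\|y-z\|\quad\text{on }[\epsilon/2,1]^n .
\end{equation}

I use two facts from \citet{gls}. One is that rational linear programs can be
solved in polynomial time. The other is the central-cut ellipsoid method (their
theorem~3.2.1), in the following form.

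\begin{itemize}
\item[(E)] Let $B\subset\RR^n$ be a rational box with nonempty interior and let
$\gamma\in(0,1)$ be rational. There is a deterministic procedure that proposes,
one at a time, $O(n^2\log(2n/\gamma))$ rational points of $B$. If each proposal
is answered with a rational closed half-space that excludes it, then the
intersection of $B$ with these half-spaces has volume less than $\gamma^n\vol B$.
The running time is polynomial in $n$ and the bit lengths of $B$, $\gamma$ and
the answers.\footnote{Map $B$ onto the unit cube, and answer any center that
falls outside the cube with a facet. For $n=1$, use bisection.}
\end{itemize}

For the next four lemmas, fix $h\in\{1/4,1/8,\dots,\epsilon\delta/2\}$ and a
rational vector $u$ with $s^*\leq u\leq1$. Set
\begin{equation*}
    \eta=\frac{\theta h}{16},\qquad
    \gamma=\frac{h\epsilon}{8},\qquad
    \rho_0=\frac{\eta\epsilon^2}{2},\qquad
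    \ell=(1-\eta)u,\qquad B=[\ell,u].
\end{equation*}
Given a rational \emph{trial point} $\bar y\in B$, put
\begin{equation*}
    z=\frac{\bar y}{1+h},\qquad Q=\{q:\|q-z\|\leq\rho_0\}.
\end{equation*}
Since $\eta\leq1/64$ and $u\geq\epsilon$, we have $z\geq3u/4$, and every $q\in Q$
satisfies $q\geq u/2\geq\epsilon/2$. Also $q_j\leq1/(1+h)+h/32<1$. Thus $Q$ lies
in the interior of the unit cube, and \eqref{eq:lip} holds on $Q$. In the lemmas,
``polynomial'' means polynomial in $n$, $\Lambda$ and the bit lengths of $u$ and
(where relevant) $\bar y$.

\begin{lemma}\label{l:tangent}
Let $F_i$ be differentiable at $q\in Q$, with tangent $A(y)=c+g\cdot y$, so that
$g=\nabla F_i(q)$ and $c=F_i(q)-g\cdot q$. Then
\begin{enumerate}
\item $g\geq0$, $\sum_jg_j\leq2/\epsilon$ and $c\geq\epsilon$;
\item $F_i\leq A$ on $B$;
\item if $F_i(z)<z_i+2\gamma$, then $A(\bar y)<\bar y_i-4\gamma$.
\end{enumerate}
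\end{lemma}

\begin{proof}
The claims about $g$ follow from monotonicity and \eqref{eq:lip}. By
\eqref{eq:ray}, $F_i(q)-F_i(tq)\leq(1-t)(F_i(q)-\epsilon)$. Dividing by $1-t$ and
letting $t\uparrow1$ gives $g\cdot q\leq F_i(q)-\epsilon$, so $c\geq\epsilon$.

For (b), take $y\in B$ and write
\begin{equation*}
    y-q=hq+(y-\bar y)+(1+h)(z-q).
\end{equation*}
In coordinate $j$, each of the last two terms has absolute value at most
$\eta u_j\leq2\eta q_j$. Therefore
\begin{equation*}
    (1-\theta/4)\,hq\leq y-q\leq(1+\theta/4)\,hq .
\end{equation*}
As $(1+\theta/4)/(1-\theta/4)\leq1+\theta$, the pair $(q,y)$ is admissible. So
$F_i$ is concave on the segment from $q$ to $y$, and $F_i(y)\leq A(y)$.

For (c), part (a) and \eqref{eq:lip} give
$A(z)\leq F_i(z)+4\rho_0/\epsilon<z_i+3\gamma$. Hence
\begin{equation*}
    A(\bar y)=(1+h)A(z)-hc<\bar y_i+\tfrac54\cdot3\gamma-8\gamma
    <\bar y_i-4\gamma. \qedhere
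\end{equation*}
\end{proof}

The next lemma computes such a tangent from function values alone. The point of
tangency is never located exactly.

\begin{lemma}\label{l:grad}
Given $i$, one can compute an affine function $\hat A$ with the following
property. For the tangent $A$ at some point of $Q$ where $F_i$ is differentiable,
each of the $n+1$ coefficients of $\hat A-A$ lies in $[0,\gamma/(n+1)]$. This
takes $O(n\Lambda)$ evaluations and polynomial time, and the coefficients of
$\hat A$ have $O(\Lambda)$ bits.
\end{lemma}

\begin{proof}
Write $f=F_i$. Let $\tau$ and $\zeta$ be the largest powers of $1/2$ with
\begin{equation*}
    \tau\leq\frac{\gamma}{3(n+1)}
    \quad\text{and}\quad
    \zeta\leq\frac{\tau\theta\epsilon}{13n},
\end{equation*}
and put $M=4/\epsilon$ and $N=8M/\zeta$. With $e^j$ the $j$th unit vector, let
$d^j=z+(\theta/2)z_je^j$. Then $d^j\geq0$ and $\|d^j\|\leq2$. For $q\in Q$, every
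ratio $q_k/z_k$ is within $\theta/64$ of one. So the ratios $d^j_k/q_k$, for
$k=1,\dots,n$, differ from one another by a factor of at most
\begin{equation*}
    \Bigl(1+\frac\theta2\Bigr)\frac{1+\theta/64}{1-\theta/64}\leq1+\theta .
\end{equation*}
Hence $f$ is concave on every segment in $Q$ that is parallel to $d^j$.

\emph{One direction.} Let $d=d^j$, and take a cube in $Q$ with center $q$ and
radius $\rho$. I construct a subcube and a number $D_j$ such that
$|\nabla f\cdot d-D_j|\leq\zeta$ wherever $f$ is differentiable in the subcube.
Put $b=\rho/(8N)$ and
\begin{equation*}
    S_k=\frac{f(q+(k+1)bd)-f(q+kbd)}{b},\qquad k=0,\dots,N .
\end{equation*}
All the points used are within $\rho/2$ of $q$, and $0\leq S_k\leq M$ by
monotonicity and \eqref{eq:lip}. When $S_k$ is first needed, compute and store an
estimate $\tilde S_k$ with error at most $\zeta/8$. Start from the index interval
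$[0,N]$, across which $\tilde S$ falls by at most $2M$. Repeatedly bisect it,
keeping the half across which the fall is smaller. After $\log_2N$ steps this
yields a $k\geq1$ with
\begin{equation*}
    \tilde S_{k-1}-\tilde S_k\leq2M/N=\zeta/4 .
\end{equation*}
Set $D_j=\tilde S_k$, and take the subcube with center $q+kbd$ and radius
$\rho'=b\zeta/(4M)$. Suppose that $f$ is differentiable at a point $q'$ of this
subcube. The points $q'\pm bd$ lie in the original cube. By concavity,
$\nabla f(q')\cdot d$ lies between the forward and backward difference quotients
at $q'$ with step $b$. By \eqref{eq:lip}, these are within $M\rho'/b=\zeta/4$ of
$S_k$ and $S_{k-1}$. Thus
\begin{equation*}
    S_k-\zeta/4\leq\nabla f(q')\cdot d\leq S_{k-1}+\zeta/4,
\end{equation*}
which gives $|\nabla f(q')\cdot d-D_j|\leq\zeta$.

\emph{All directions.} Starting from $Q$, apply this step to $d^1,\dots,d^n$ in
turn, each time within the previous subcube. The last cube has a known center
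$\bar q$ and radius at most $\zeta$. By Rademacher's theorem it contains a point
at which $f$ is differentiable. Let $A(y)=c+g\cdot y$ be the tangent there. Then
$|g\cdot d^j-D_j|\leq\zeta$ for all $j$. From the definition of $d^j$,
\begin{equation*}
    g_j=\frac{2}{\theta z_j}
    \left(g\cdot d^j-\frac{\sum_kg\cdot d^k}{n+\theta/2}\right).
\end{equation*}
Replacing each $g\cdot d^k$ by $D_k$ gives an estimate $\tilde g_j$ with error at
most $8\zeta/(\theta\epsilon)\leq\tau$. Next, evaluate $f(\bar q)$ to within
$\zeta$ and subtract $\tilde g\cdot\bar q$. By \eqref{eq:lip} and
lemma~\ref{l:tangent}(a), the result differs from $c$ by at most
\begin{equation*}
    \zeta+\frac{4\zeta}{\epsilon}+\frac{8n\zeta}{\theta\epsilon}\leq\tau .
\end{equation*}
Add $\tau$ to each of the $n+1$ estimates and round up to a multiple of $\tau$.
This defines $\hat A$, and each coefficient of $\hat A-A$ lies in $[0,3\tau]$.

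Each direction takes $O(\log N)=O(\Lambda)$ evaluations and divides the radius by
a power of two of size $2^{O(\Lambda)}$. All the numbers involved therefore have
polynomial bit length.
\end{proof}

A \emph{cut} is a pair $(i,\hat A)$, where $\hat A$ is an affine function with
nonnegative slopes and intercept at least $\epsilon$, and $F_i\leq\hat A$ on $B$.

\begin{lemma}\label{l:cut}
Given a trial point $\bar y\in B$, one can either certify that $s^*\geq(1-2h)u$
or find a cut $(i,\hat A)$ with $\bar y_i>\hat A(\bar y)+\gamma$. This takes
$O(n\Lambda)$ evaluations and polynomial time.
\end{lemma}

\begin{proof}
Evaluate $Fz$ to within $\gamma$. If the estimate is at least $z+\gamma$ in every
coordinate, then $z\leq Fz$. In this case \eqref{eq:sub} gives
$s^*\geq z\geq(1-\eta)u/(1+h)\geq(1-2h)u$.

Otherwise we have found an $i$ with $F_i(z)<z_i+2\gamma$. Take $\hat A$ from
lemma~\ref{l:grad}. Its coefficients are at least those of $A$, and
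$\hat A\leq A+\gamma$ on the unit cube. The claim now follows from
lemma~\ref{l:tangent}.
\end{proof}

The next lemma describes one phase. It does not assume that $s^*$ lies in $B$.

\begin{lemma}\label{l:phase}
With $O(n^3\Lambda^2)$ evaluations and in polynomial time, one can either
\begin{enumerate}
\item[(I)] certify that $s^*\geq(1-2h)u$, or
\item[(II)] find an index $i$ with $s^*_i\leq(1-\eta)u_i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run (E) on $B$ and apply lemma~\ref{l:cut} to each proposal. If the lemma returns
a certificate, stop with outcome (I). If it returns a cut $(i,\hat A)$, record
the cut and answer with $\{y:y_i\leq\hat A(y)+\gamma\}$. This set contains the
origin and excludes the proposal, so it is a half-space of the required kind.

Suppose that (E) ends without a certificate. For $y\geq0$, let $L_i(y)$ be the
minimum of $u_i$ and the numbers $\hat A(y)$ over the recorded cuts with index
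$i$. The map $L=(L_1,\dots,L_n)$ is monotone. Since all intercepts and all $u_i$
are at least $\epsilon$,
\begin{equation}\label{eq:L}
    L_i(y)\geq\epsilon
    \quad\text{and}\quad
    L_i(ty)<tL_i(y)\qquad(y\geq0,\ t>1).
\end{equation}
Compute a solution $p$ of the linear program
\begin{equation*}
    \max\ \textstyle\sum_jy_j\quad\text{subject to}\quad0\leq y\leq L(y),
\end{equation*}
whose feasible set is compact and contains the origin. By monotonicity $L(p)$ is
also feasible. Since $L(p)\geq p$, optimality gives $p=L(p)$, so
$\epsilon\leq p\leq u$.

I claim that $p\notin B$. Otherwise the box $(1-\gamma)p+\gamma B$ would be a
subset of $B$ with volume $\gamma^n\vol B$. For each recorded cut, the affine
function $y_i-\hat A(y)$ is at most zero at $p$ and at most one on $B$. It is
therefore at most $\gamma$ on the smaller box. So the smaller box would lie in
every half-space given to (E), which is impossible.

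It follows that $t:=\max_j\ell_j/p_j$ exceeds one. Return an index $i$ that
attains this maximum. To verify (II), let $y^*$ be the coordinatewise maximum of
$s^*$ and $\ell$. Then $y^*\in B$. If $y^*_j>\ell_j$, then
$y^*_j=F_j(s^*)\leq F_j(y^*)$. Since the cuts are valid on $B$ and $y^*\leq u$,
\begin{equation}\label{eq:floor}
    y^*_j>\ell_j\implies y^*_j\leq L_j(y^*).
\end{equation}
Let $t'=\max_jy^*_j/p_j$, attained at $j$, and suppose that $t'>t$. Then
$y^*_j>tp_j\geq\ell_j$. By \eqref{eq:floor}, monotonicity and \eqref{eq:L},
\begin{equation*}
    t'p_j=y^*_j\leq L_j(y^*)\leq L_j(t'p)<t'L_j(p)=t'p_j,
\end{equation*}
a contradiction. Hence $y^*\leq tp$. In particular
$s^*_i\leq y^*_i\leq tp_i=\ell_i$.
\end{proof}

\begin{proof}[Proof of theorem~\ref{t:main}]
Start with $u=1$ and $h=1/4$, and apply lemma~\ref{l:phase} repeatedly. After
outcome (II), multiply $u_i$ by $1-\eta$. After outcome (I), stop and return
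$v=1-u$ if $2h=\epsilon\delta$, and otherwise halve $h$. The inequality
$s^*\leq u$ holds throughout.

There are $\log_2(1/(\epsilon\delta))$ scales, and outcome (I) ends a scale. At
the first scale $\eta=\theta/64$. Since $u\geq s^*\geq\epsilon$, each coordinate
is lowered at most $64\,\theta^{-1}\ln(1/\epsilon)$ times there. A later scale
$h\leq1/8$ begins with $s^*\geq(1-4h)u$, so each coordinate is lowered at most
\begin{equation*}
    \frac{-\ln(1-4h)}{\eta}\leq\frac{8h}{\eta}=\frac{128}{\theta}
\end{equation*}
times at that scale. In total there are $O(\theta^{-1}n\Lambda)$ phases and
$O(\theta^{-1}n^4\Lambda^3)$ evaluations. Each $u_i$ is a product of
$O(\theta^{-1}\Lambda)$ factors with $O(\Lambda)$ bits each. This gives the
bounds on precision and running time.

On termination $(1-\epsilon\delta)u\leq s^*\leq u$. Applying $F$ and using
\eqref{eq:ray} gives $(1-\epsilon\delta)Fu\leq s^*\leq Fu$. So both $u$ and $Fu$
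lie between $s^*$ and $s^*+\epsilon\delta$, which proves (a).

For (b), let $\sigma$ be $v$-greedy, and let $t=\min_js^*_j/(s_\sigma)_j\in(0,1]$
be attained at $j$. Since $ts_\sigma\leq s^*\leq u$, inequality \eqref{eq:ray}
yields
\begin{equation*}
    s^*_j+(1-t)\epsilon\leq\bigl(F_\sigma(ts_\sigma)\bigr)_j
    \leq(F_\sigma u)_j=(Fu)_j\leq s^*_j+\epsilon\delta .
\end{equation*}
Hence $1-t\leq\delta$, and $v^*-v_\sigma=s_\sigma-s^*\leq(1-t)s_\sigma\leq\delta$.
\end{proof}

\subsection{Proofs for Section~\ref{s:weak}}

\begin{proof}[Proof of proposition~\ref{p:nostrict}]
For $\kappa\in(0,1)$, the aggregator $(1-\kappa)H$ has the convexity of $H$ and
satisfies part (b) of assumption~\ref{a:cvx} with margin $\kappa$. Let $v_\kappa$
be its value function.

For (a), apply theorem~\ref{t:main} to this aggregator with $\kappa=\delta/2$ and
accuracy $\delta/2$. The output satisfies
$\|Tv-v\|\leq\kappa+\|(1-\kappa)Tv-v\|\leq\delta$.

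For (b), note that $w\geq\epsilon$. Proposition~\ref{p:opt} applies with the
bounds $0$ and $w$. So $\underline v=\lim_kT^k0$ is a fixed point of $T$, and by
monotonicity it is the least one. Take $\kappa=\epsilon\delta/2$ and
$t=\delta/2$. Comparing iterates from zero gives
$v_\kappa\leq\underline v\leq w$. Also
$Tv_\kappa=v_\kappa+\kappa Tv_\kappa\leq v_\kappa+\kappa$. For
$y=(1-t)v_\kappa+tw$, order convexity yields
\begin{equation*}
    Ty\leq(1-t)(v_\kappa+\kappa)+t(w-\epsilon)\leq y .
\end{equation*}
Thus $v_\kappa\leq\underline v\leq y\leq v_\kappa+\delta/2$. It remains to compute
$v_\kappa$ to accuracy $\delta/2$, which theorem~\ref{t:main} does.
\end{proof}

\begin{proof}[Proof of proposition~\ref{p:hard}]
Let $\xi$ be the largest power of $1/2$ with $\xi\leq\delta(1-\beta)/4$, and put
$\theta=\xi/2$. For $q\in[0,1]^2$ define
\begin{equation*}
    m(q)=\Bigl(\frac{q_1^{1/\xi}+q_2^{1/\xi}}{2}\Bigr)^{\xi},\qquad
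    \nu(q)=\Bigl(\frac{q_1+q_2}{2}\Bigr)^{1/2},\qquad
    \varphi=(1-\xi)m+\xi\nu .
\end{equation*}
The function $\varphi$ is monotone with values in $[0,1]$. Since
$2^{-\xi}\max\leq m\leq\max$, we have $|\varphi-\max|\leq2\xi$.

I claim that $\varphi$ is concave on the segment joining an admissible pair
$(z,y)$. If a coordinate of $z$ is zero, it is zero on the whole segment. Then
$m$ is linear there, and the claim follows from concavity of $\nu$. Otherwise let
$d=y-z$. At any point $q$ of the segment, the ratios $d_j/q_j$ lie in an interval
$[t,(1+\theta)t]$, with $t\geq0$ depending on $q$. The second derivatives in
direction $d$ satisfy
\begin{equation*}
    m''=(1/\xi-1)\,m\Var(d_j/q_j)\leq\frac{m\,\theta^2t^2}{4\xi},
    \qquad
    \nu''=-\frac\nu4\Bigl(\frac{d_1+d_2}{q_1+q_2}\Bigr)^2\leq-\frac{\nu t^2}{4},
\end{equation*}
where the variance uses weights proportional to $q_j^{1/\xi}$. As $m\leq2\nu$, we
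get $m''\leq\xi\nu t^2/8$, and hence $\varphi''\leq0$. (The same formulas give
$\varphi''>0$ at $q=(1/2,1/2)$ in direction $(1,0)$, so $\varphi$ is not concave
on all increasing segments.)

Replace each maximum on the right side of \eqref{eq:ssg} by $\varphi$. Minima and
averages are concave, so the result is the shortfall operator of a one-action
program that satisfies assumption~\ref{a:cvx} with this $\theta$ and margin
$(1-\beta)/2$. It can be evaluated in time polynomial in $\log(1/\xi)$, the bit
lengths of the data and the argument, and the number of bits requested. (Factor
the larger coordinate out of $m$, and use $\log_2(1/\xi)$ rounded squarings and
square roots.)

The original right side is a contraction of modulus $\beta$, so the two fixed
points differ by at most $2\xi/(1-\beta)\leq\delta/2$. Solve the new program to
accuracy $\delta/2$. For this instance
$\Lambda=O(\log(2n/(\delta(1-\beta))))$, so the assumed algorithm runs in
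polynomial time.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Aliprantis and Border(2006)]{ab}
Aliprantis, C.~D. and K.~C. Border (2006). \emph{Infinite Dimensional Analysis},
3rd ed. Springer.

\bibitem[Batziou et~al.(2025)]{batziou}
Batziou, E., J.~Fearnley, S.~Gordon, R.~Mehta and R.~Savani (2025). Monotone
contractions. \emph{Proceedings of STOC 2025}.

\bibitem[Bloise et~al.(2024)]{blv}
Bloise, G., C.~Le~Van and Y.~Vailakis (2024). Do not blame Bellman: It is
Koopmans' fault. \emph{Econometrica} 92.

\bibitem[Calinescu et~al.(2011)]{ccpv}
Calinescu, G., C.~Chekuri, M.~P\'al and J.~Vondr\'ak (2011). Maximizing a
monotone submodular function subject to a matroid constraint. \emph{SIAM Journal
on Computing} 40.

\bibitem[Carr and Vempala(2002)]{cv}
Carr, R. and S.~Vempala (2002). Randomized metarounding. \emph{Random Structures
and Algorithms} 20.

\bibitem[Chen et~al.(2024)]{cly}
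Chen, X., Y.~Li and M.~Yannakakis (2024). Computing a fixed point of contraction
maps in polynomial queries. \emph{Proceedings of STOC 2024}.

\bibitem[Condon(1992)]{condon}
Condon, A. (1992). The complexity of stochastic games. \emph{Information and
Computation} 96.

\bibitem[Du(1990)]{du}
Du, Y. (1990). Fixed points of increasing operators in ordered Banach spaces and
applications. \emph{Applicable Analysis} 38.

\bibitem[Edmonds and Karp(1972)]{ek}
Edmonds, J. and R.~M. Karp (1972). Theoretical improvements in algorithmic
efficiency for network flow problems. \emph{Journal of the ACM} 19.

\bibitem[Etessami et~al.(2020)]{esy}
Etessami, K., A.~Stewart and M.~Yannakakis (2020). Polynomial time algorithms for
branching Markov decision processes and probabilistic min(max) polynomial Bellman
equations. \emph{Mathematics of Operations Research} 45.

\bibitem[Fearnley(2010)]{fearnley}
Fearnley, J. (2010). Exponential lower bounds for policy iteration.
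\emph{Proceedings of ICALP 2010}.

\bibitem[Feige(1998)]{feige}
Feige, U. (1998). A threshold of $\ln n$ for approximating set cover.
\emph{Journal of the ACM} 45.

\bibitem[Gawlitza and Seidl(2014)]{gs}
Gawlitza, T.~M. and H.~Seidl (2014). Numerical invariants through convex
relaxation and max-strategy iteration. \emph{Formal Methods in System Design} 44.

\bibitem[Gr\"otschel et~al.(1988)]{gls}
Gr\"otschel, M., L.~Lov\'asz and A.~Schrijver (1988). \emph{Geometric Algorithms
and Combinatorial Optimization}. Springer.

\bibitem[Hollanders et~al.(2012)]{hdj}
Hollanders, R., J.-C. Delvenne and R.~M. Jungers (2012). The complexity of policy
iteration is exponential for discounted Markov decision processes.
\emph{Proceedings of the 51st IEEE Conference on Decision and Control}.

\bibitem[Ja\'skiewicz and Nowak(2026)]{jn}
Ja\'skiewicz, A. and A.~S. Nowak (2026). On the Bellman equation in recursive
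stochastic dynamic programming with the CES aggregator. arXiv:2607.23475.

\bibitem[Kremer(1993)]{kremer}
Kremer, M. (1993). The O-ring theory of economic development. \emph{Quarterly
Journal of Economics} 108.

\bibitem[Lee et~al.(2018)]{lsv}
Lee, Y.~T., A.~Sidford and S.~Vempala (2018). Efficient convex optimization with
membership oracles. \emph{Proceedings of COLT 2018}.

\bibitem[Marinacci and Montrucchio(2019)]{mm}
Marinacci, M. and L.~Montrucchio (2019). Unique Tarski fixed points.
\emph{Mathematics of Operations Research} 44.

\bibitem[Nesterov(2005)]{nesterov}
Nesterov, Y. (2005). Lexicographic differentiation of nonsmooth functions.
\emph{Mathematical Programming} 104.

\bibitem[Peng and Stachurski(2025)]{ps}
Peng, N. and J.~Stachurski (2025). Dynamic programming in ordered vector space.
arXiv:2503.06055.

\bibitem[Peng et~al.(2026a)]{psyang}
Peng, C., J.~Stachurski and J.~Yang (2026a). Dynamic programming without
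contractivity. arXiv:2606.12777.

\bibitem[Peng et~al.(2026b)]{psyeh}
Peng, C., J.~Stachurski and C.-H. Yeh (2026b). A general theory of dynamic
programming under long run discount conditions. arXiv:2612.38181.

\bibitem[Ren and Stachurski(2018)]{rs}
Ren, G. and J.~Stachurski (2018). Dynamic programming with recursive preferences:
Optimality and applications. arXiv:1812.05748.

\end{thebibliography}

\end{document}
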